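# The Limits of Real-Time Competitive Influence Maximization on Dynamic Social Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream Influence Maximization (SIM) tracks $k$ influential users over the last $N$ actions of a social stream. Wang, Fan, Li and Tan answer it within a constant factor using logarithmically many checkpoints, and ask whether this extends to queries that depend on each other. We study the basic case in which a follower maximizes the number of influenced users that a rival's seeds miss.

Under the Strong Exponential Time Hypothesis (SETH), no constant ratio is achievable in real time. Every fixed ratio $\rho\le 1/2$ needs $N^{\rho/(1-\rho)-o(1)}$ amortized time per action. This holds even if $k=1$, every action is a post or a direct reply, and the rival is the most influential user.

The exponent is optimal up to a factor $O(\log^2(1/\rho))$. For every sufficiently small fixed $\rho$, we obtain expected ratio $\rho$ against any $k$ rival seeds in $d\cdot N^{O(\rho\log^2(1/\rho))}$ amortized time, where $d\le N$ bounds the cascade depth.

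For $k=1$ we also show that the factor $1/2$ lost by sparse checkpoints is a sharp threshold. A leader of ratio $(1-\beta)/2$ and an optimal follower can be maintained in $O(d\log^2N/\beta)$ amortized time. With a leader of ratio $1/2+\beta$, the same task needs $N^{1-o(1)}$ time under SETH.

## 1 Introduction

A platform that recommends seed users usually serves several advertisers. Once one campaign has its seeds, the next is interested in the audience that remains. Both choices must be revised as new actions arrive and old ones lose their relevance.

For a single campaign, Wang et al. [15] formulated this task as the SIM query over a sliding window. Their Sparse Influential Checkpoints (SIC) framework turns an $\varepsilon$-approximate append-only algorithm into an $\varepsilon(1-\beta)/2$-approximate sliding-window algorithm with $O(\log N/\beta)$ checkpoints. In their conclusion and appendix, they leave open the extension to dependent queries such as competitive influence maximization (IM).

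The extension looks harmless. For a fixed window and a fixed rival, the follower still maximizes a coverage function. The window also limits how fast the instance can change, because an influence relation lasts for $N$ actions once it appears.

We show that the extension is nevertheless impossible under SETH, and we nearly determine its cost. A user can be dominant for a brief period by combining followers who are about to expire with followers who have just arrived. Each such user poses a new question to the second campaign. The difficulty is that the two halves of all the other such users stay in the window, where they could supply easy answers. Our main construction keeps these halves nearly useless while reusing the same audience polynomially often.

All results concern the cardinality influence function. Our contributions are as follows.

- Under SETH, a follower of fixed ratio $\rho\le1/2$ needs $N^{\rho/(1-\rho)-o(1)}$ amortized time. The bound is multiplied by $d$ for depths up to $N^{(1-2\rho)/(2-2\rho)}$. (Section 4)
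- For $k=1$ and constant depth, the cost of maintaining a leader and an optimal follower jumps at leader ratio $1/2$, from polylogarithmic to almost linear under SETH. (Section 5)
- For small fixed $\rho$ and all $k,d\le N$, we give a follower of expected ratio $\rho$ with amortized update time $d\cdot N^{O(\rho\log^2(1/\rho))}$. It never reads the rival's seeds. (Section 6)

## 2 Related Work

### 2.1 Influence Maximization

**IM in dynamic networks.** Zhao et al. [16] obtain ratio $1/3-\varepsilon$ with a histogram method on time-decaying networks. Peng [12] obtains $1-1/e-\varepsilon$ under insertions. He also proves SETH-hardness for the independent cascade and linear threshold models under arbitrary deletions. That is the closest lower bound to ours, and it starts from the same theorem of Abboud, Rubinstein and Williams [1]. In our setting, influence is plain coverage and the adversary cannot choose what to delete.

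**Competitive IM.** The follower's problem on static networks goes back to Bharathi et al. [2] and Carnes et al. [3]. Lin and Lui [9] assume a known distribution of the rival's seeds. We know of no earlier update-time lower bound for a follower on sliding windows.

### 2.2 Dynamic Submodular Optimization

Epasto et al. [6] give ratios $1/3-\varepsilon$ and $1/2-\varepsilon$ on sliding windows. Ratio $1/2-\varepsilon$ is possible with polylogarithmically many queries even under arbitrary deletions [8]. Chen and Peng [4] show that any constant above $1/2$ then needs polynomially many. Peng and Rubinstein [13] reduce sliding windows to insertion-only algorithms with worst-case guarantees. For a single query, constant ratios are therefore cheap. Our lower bound applies to every constant ratio.

### 2.3 Borrowed Techniques

Section 5 combines the backward and forward passes of [6] with the threshold rule of [12]. Hashing blocks to compare integers is familiar from protocols for greater-than [11]. The potential in Lemma 4 is adapted from boosting by majority and drifting games [7, 14]. Lemma 6 uses multiplicative reweighting in the spirit of Clarkson [5].

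## 3 Problem Statement

An action $a_t=\langle v,a_{t'}\rangle$ is performed by user $v$ in response to an earlier action, or is a root post. Its *path* consists of itself and its ancestors. We let $d$ bound the number of actions on a path, so $d=2$ allows only posts and direct replies.

The action creates an *edge* $(u,v)$ with timestamp $t$ for every author $u$ on its path, and $v$ is the *target* of these edges. An edge *expires* when its action leaves the window of the last $N$ actions. The influence set $I_t(S)$ consists of the targets of unexpired edges leaving $S$. As in [15], an active user influences itself, and the triggering action need not be in the window. We omit $t$ when it is clear.

**Definition 1.** A *Competitive SIM* (CSIM) query gives a rival set $R$ with $|R|\le k$ and asks for a set $S$ with $|S|\le k$. The *gain* of $S$ is $|I(S)\setminus I(R)|$, and $\mathsf{OPT}(R)$ is the largest possible gain. An algorithm is *$\rho$-approximate* if its expected gain is at least $\rho\,\mathsf{OPT}(R)$ on every query.

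Wang et al. do not fix a competitive model. Definition 1 is our choice: a user reached by both campaigns goes to the rival. The greedy algorithm [10] answers one such query with ratio $1-1/e$ by scanning the window.

**Example 1.** Let $k=1$, $I(u_1)=\{v_1,v_2,v_3,v_4\}$, $I(u_2)=\{v_1,v_2,v_3\}$ and $I(u_3)=\{v_4,v_5,v_6\}$. For SIM, $u_2$ and $u_3$ are equally good. Against the rival $u_1$, their gains are $0$ and $2$.

We measure time on a word RAM and do not restrict memory. In lower bounds, amortized time $U$ means total time $TU$ on $T\ge N$ actions with at most one query per action. We assume SETH for bounded-error randomized algorithms, and use the following consequence.

**Fact 1** ([1, Theorem 1.3]). *Assume SETH and fix $\eta,\delta>0$. Let $\mathcal A,\mathcal B$ be collections of $n$ subsets of $[m]$, where $m=n^{o(1)}$ and all sets in $\mathcal B$ have the same size $\sigma$. No $O(n^{2-\delta})$-time algorithm distinguishes the following cases.*

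- *YES: $B\subseteq A$ for some $A\in\mathcal A$ and $B\in\mathcal B$.*
- *NO: $|A\cap B|\le\eta\sigma$ for all $A\in\mathcal A$ and $B\in\mathcal B$.*

## 4 A Lower Bound for CSIM

We create rivals $r_1,\dots,r_J$, each with an old half and a new half of its influence set. At query $j$, only $r_j$ has both halves. The rivals with $i>j$ have only their old halves, and those with $i<j$ only their new halves.

The audience missed by $r_j$ must nearly avoid all those halves. Disjoint audiences would achieve this, but the stream would then be too long to give any lower bound. Section 4.1 shows how the audiences can overlap, and Section 4.2 gives the reduction.

### 4.1 Reusing Targets over Time

**Lemma 1.** *Fix a rational $s=a/b\in(0,1)$ and $\eta\in(0,1)$. Let $J=2^h$ with $b\mid h$. In time $J^{2-s+o(1)}$ we can construct*

- *a set $\Gamma$ with $J^{1-s}\le|\Gamma|\le J^{1-s+o(1)}$,*
- *subsets $C_1,\dots,C_J\subseteq\Gamma$ of a common size $\kappa\ge1/\eta$, and*
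- *partitions $\Gamma=\mathrm{Old}_i\cup\mathrm{New}_i$ for $i\in[J]$,*

*such that*
$$|\mathrm{Old}_i\cap C_j|\le(s/2+\eta)\kappa\ \ \text{for } i>j,\qquad |\mathrm{New}_i\cap C_j|\le(s/2+\eta)\kappa\ \ \text{for } i<j .$$

*Proof.* Represent $j$ by the $h$ bits of $j-1$, cut into $b$ equal blocks with the most significant first. Take a prime $q\ge h/\eta$ with $q=O(h)$. A *key* is a triple
$$\omega=(\pi,y,\text{coin})\in\mathbb Z_b\times\mathbb F_q\times\{\text{old},\text{new}\}.$$

The *digest* of $j$ under $\omega$ is a $b$-tuple. The blocks in positions $\pi+1,\dots,\pi+a$ modulo $b$ are *hashed*: a block $(x_1,x_2,\dots)$ is replaced by $\sum_\ell x_\ell y^\ell\in\mathbb F_q$. The other blocks are copied.

Let $\Gamma$ consist of all pairs of a key and a tuple of the corresponding format. There are $\kappa=2bq$ keys, so $|\Gamma|=\kappa q^aJ^{1-s}$. Let $C_j$ consist of the $\kappa$ pairs $(\omega,\text{digest of }j\text{ under }\omega)$.

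To place $(\omega,\tau)$ in the $i$-th partition, compare $\tau$ with the digest of $i$ under $\omega$. If they first differ at an unhashed position, choose $\mathrm{New}_i$ when the block of $i$ is larger and $\mathrm{Old}_i$ when it is smaller. In every other case, follow the coin.

Fix $i\ne j$, and let $p$ be the first block in which they differ. Take a random key and the corresponding element of $C_j$. The two digests agree before position $p$.

With probability $1-s$, position $p$ is unhashed. The element then lies in $\mathrm{New}_i$ if $i>j$ and in $\mathrm{Old}_i$ if $i<j$, so it is not counted.

Otherwise the two hashes at $p$ differ, except with probability at most $h/q\le\eta$. When they differ, the coin decides, and the element is counted with probability $1/2$. The total probability is at most $s/2+\eta$. ∎

### 4.2 The Reduction

**Theorem 1.** *Assume SETH. Fix $\rho\in(0,1/2]$, $0\le\gamma\le\frac{1-2\rho}{2-2\rho}$ and $\beta,\delta>0$. No $\rho$-approximate CSIM algorithm has amortized time*
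$$O\big(N^{\gamma+\rho/(1-\rho)-\delta}\big).$$
*This holds for $k=1$ and $d\le1+N^\gamma$, even if at each query every user other than the rival has less than $1/2+\beta$ times the rival's influence.*

*Proof.* Suppose such an algorithm exists. Let $\xi$ be its exponent, which we may assume is nonnegative. Choose a rational $s\in(0,2\rho)$ with $\xi<\gamma+s/(2-s)$, and then $\eta>0$ with $s/2+\eta<\rho$. Put $\mu=\gamma(2-s)$. The bound on $\gamma$ gives $\mu\le1-s$.

Take an instance of Fact 1. Let $J$ be the largest value allowed in Lemma 1 with $J^{1+\mu}\le n$, and let $D=\lfloor J^\mu\rfloor$. Then $n=\Theta(JD)$. Split $\mathcal B$ into $O(D)$ batches of $J$ sets, repeating sets if needed. We build one stream for each batch $B_1,\dots,B_J$.

**Users.** The targets are the elements of $\Gamma\times[m]$ and of two further disjoint sets $P_{\rm old},P_{\rm new}$, each of size $\Pi=\lceil|\Gamma|m/\beta\rceil$. There is a user $u_A$ for each $A\in\mathcal A$ and a user $r_i$ for each $i\in[J]$. The *old half* of $r_i$ is
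$$P_{\rm old}\cup\big((\mathrm{Old}_i\times[m])\setminus(C_i\times B_i)\big).$$
Its *new half* is defined in the same way from $P_{\rm new}$ and $\mathrm{New}_i$.

**Stream.** Let $\Lambda=\Pi+|\Gamma|m$. The stream has four phases.

1. Each $r_i$ makes a root post. Split $\mathcal A$ into $\lceil n/D\rceil$ groups of at most $D$ sets. For each group and each $x\in[m]$, the users $u_A$ of the group with $x\in A$ form a thread, each replying to the previous one.
2. For $i=1,\dots,J$, the old half of $r_i$ replies to the post of $r_i$. Each of these blocks is padded to length $\Lambda$ by repeating a reply.
3. Each target $(c,x)$ replies to the last post of every nonempty thread for $x$.
4. Phase 2 is repeated with the new halves.

Let $N$ be $(J+1)\Lambda$ plus the length of Phase 3. Phase 1 has at most $J+nm$ actions and Phase 3 has $O(J\Lambda)$. Hence $N\ge J^{2-s}$, and the stream has length $J^{2-s+o(1)}$. Every path has at most $D+1\le N^\gamma+1$ actions.

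**Queries.** After block $j$ of Phase 4, we query with rival $r_j$. The window then consists of blocks $j,\dots,J$ of Phase 2, all of Phase 3, and blocks $1,\dots,j$ of Phase 4.

Only targets are active, and $r_j$ influences all of them except those in $C_j\times B_j$. Its influence is at least $2\Pi$, whereas any other user has influence at most $\Lambda\le(1+\beta)\Pi$. This gives the promise in the theorem. The gains are as follows.

- The user $u_A$ gains $\kappa|A\cap B_j|$.
- Each $r_i$ gains at most $(s/2+\eta)\kappa\sigma$, by Lemma 1.
- A target gains at most $1\le\eta\kappa\sigma$.

We accept if some query $j$ returns a user $u_A$ with $|A\cap B_j|>\eta\sigma$. This never happens in the NO case.

In the YES case, some query has optimum $\kappa\sigma$. Every non-accepting answer to it gains at most $(s/2+\eta)\kappa\sigma$. We therefore accept with probability at least $\rho-s/2-\eta>0$, and a constant number of repetitions decides the instance.

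The total time is $J^{\mu+(2-s)(1+\xi)+o(1)}$. Since $(2-s)\xi<\mu+s$, this is $J^{2+2\mu-\Omega(1)}=n^{2-\Omega(1)}$, contradicting Fact 1. ∎

## 5 Two-Sided Checkpoints

We now turn to algorithms, and assume $k,d\le N$. All structures are rebuilt every $N$ actions, and the time between rebuilds is an *epoch*. An epoch sees at most $E=2Nd$ edges, including those present at its start. An edge that arrives during an epoch does not expire in it.

We write $\deg(v)$ for the number of edges into $v$ seen so far in the epoch. The notation $\tilde O$ hides polylogarithmic factors, and $O^*$ hides factors $E^{o(1)}$.

### 5.1 The Checkpoint

A *two-sided checkpoint* $\mathrm{TC}(Q,w,\tau,K,\eta)$ is started at some time on a fixed set $Q$ of targets with weights $w\ge0$. Here $\tau>0$ and $\eta\in(0,1)$. Its *old side* immediately reads the window's edges into $Q$, from newest to oldest. Its *new side* reads later edges as they arrive.

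Each side keeps its own list of users and its own set $C$, both initially empty. After each edge it runs the following loop.

> While $w(C)<(1-\eta)\tau$ and some user's edges read so far reach weight at least $(\tau-w(C))/K$ in $Q\setminus C$, append that user to the list and add those targets to $C$.

Once $w(C)\ge(1-\eta)\tau$, the side stops and $C$ is its *cover*. The old cover is *valid* until the last edge read expires. The new cover is valid for the rest of the epoch.

We may also *donate* a target to the new side at any time. This adds the target to $C$ without a user and reruns the loop. The list of a valid cover influences all its non-donated targets.

**Lemma 2.** *Each list has at most $\lceil K\ln(1/\eta)\rceil$ users. Whenever a side has no valid cover, the targets that any $K$ users reach through its unexpired edges, together with the targets donated to it, weigh less than $\tau$. The total time is near-linear in the number of targets and edges handled.*

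*Proof.* Each appended user multiplies $\tau-w(C)$ by at most $1-1/K$, which bounds the list.

If a side has no valid cover, its unexpired edges form a prefix of its reading order after which the loop ended without a cover. At that point every user reached less than $(\tau-w(C))/K$ outside $C$. Adding $w(C)$ to $K$ such terms gives less than $\tau$.

For the time bound, keep the users' uncovered weights in a heap. Each edge is added to and removed from these sums at most once. ∎

### 5.2 A Threshold at One Half

In the *leader–follower* problem for $k=1$, the algorithm chooses the rival itself. At each query it returns a leader, whose influence must be at least a stated fraction of the maximum. It also returns a follower, whose gain is measured against that leader.

**Theorem 2.** *Fix $\beta\in(0,1/2)$.*

1. *A leader of ratio $(1-\beta)/2$ and an optimal follower can be maintained deterministically in $O(d\log^2N/\beta)$ amortized time.*
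2. *Under SETH, a leader of ratio $1/2+\beta$ and a follower of fixed ratio $\rho\le1/2$ need $N^{\rho/(1-\rho)-o(1)}$ amortized time, even for $d=2$. For $\rho=1/2$ this is $N^{1-o(1)}$.*

*Proof.* In the instances of Theorem 1 with $\gamma=0$, the only admissible leader at query $j$ is $r_j$. This proves part 2.

For part 1, start a checkpoint at the beginning of the epoch for each $\tau=(1-\beta)^{-i}\le N$ with $i\ge0$. Use all targets, unit weights, $K=1$ and $\eta=1/2$. A valid cover then has one user and at least $\tau$ targets.

The leader is the user of a valid cover with the largest $\tau$, with ties broken in a fixed order. The next threshold either has no valid cover or exceeds $N$. By Lemma 2, every user has influence below $2\tau/(1-\beta)$, which gives the ratio.

Each cover is valid on a time interval, so the leader changes $O(\log N/\beta)$ times per epoch. While the leader is fixed, each target leaves its influence set at most once and enters it at most once. Keeping every user's exact gain in a heap therefore costs $O(E\log E)$ per leader. Each checkpoint costs the same. ∎

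For $k=1$, an exact leader alone is easy to maintain with counters. The jump in Theorem 2 is caused entirely by the second query.

## 6 A Blind Follower

We now show that the exponent of Theorem 1 is nearly optimal. Because $\mathsf{OPT}(R)$ can be tiny compared with $|I(R)|$, a multiplicative approximation to SIM does not suffice.

Section 6.1 handles small sets of targets with an additive error. Section 6.2 isolates a *core* of targets of which any rival misses few, relative to $\mathsf{OPT}(R)$. Section 6.3 covers the core fractionally, apart from a few small sets. Section 6.4 combines the three parts.

Fix a constant $\varepsilon\le1/12$ with $1/\varepsilon$ an integer. Throughout, $R$ and $S$ denote arbitrary sets of at most $k$ users. A *strategy* is a distribution over such sets, and it *earns* its expected gain against $R$. None of our strategies depends on $R$ or $S$.

**Lemma 3.** *Let $\alpha,c\ge1$. Take a list of at most $\alpha ck$ users, of which $\ell(v)$ entries influence $v$. Drawing $k$ entries independently and uniformly earns at least*
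$$\frac1{2\alpha}\sum_{v\notin I(R)}\min\{1,\ell(v)/c\}.$$

*Proof.* Target $v$ is reached with probability at least $1-e^{-\ell(v)/(\alpha c)}$. Now use $1-e^{-x}\ge x/2$ for $x\in[0,1]$. ∎

### 6.1 Small Target Sets

**Lemma 4.** *Let $\delta\in(0,1)$ satisfy $\log(1/\delta)=O(\sqrt{\log E})$. Given a fixed target set $Z$ at any time in an epoch, we can maintain a strategy that earns at least*
$$\tfrac1{64}\big(|Z\cap I(S)\setminus I(R)|-\delta|Z|\big).$$
*The time spent up to any moment is $O^*(1+|Z|+\sum_{v\in Z}\deg(v))$.*

*Proof.* Take a multiple $g=O(\sqrt{\log E})$ of $16$ with $e^{-g/64}\le\delta$, and put $c=g/16$. Define
$$\psi(\ell)=\min\{1,\ell/c\},\qquad \varphi_i(\ell)=\mathbb E\,\psi\big(\ell+\mathrm{Bin}(g-i,1/8)\big).$$
Rounds $i=0,\dots,g-1$ maintain sets $G_i\subseteq Z$. Let $\ell_i(v)$ count the sets $G_0,\dots,G_{i-1}$ that contain $v$, and let
$$w_i(v)=\varphi_{i+1}(\ell_i(v)+1)-\varphi_{i+1}(\ell_i(v)).$$
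These weights lie in $[0,1]$ and are multiples of $\tau_0=8^{-g}/c$.

Round $i$ runs $\mathrm{TC}(Z,w_i,\tau,2k,1/2)$ for $\tau=\tau_0,2\tau_0,\dots$, up to the first value above $2|Z|$. It lets $G_i$ be a valid cover with the largest $\tau$, with ties broken in a fixed order.

We have $w_i(G_i)\ge\tau/2$. Lemma 2 at threshold $2\tau$ shows that any $2k$ users influence weight less than $4\tau$. If no cover is valid, they influence weight zero, and we take $G_i=\emptyset$. In both cases $X=Z\cap I(R\cup S)$ satisfies
$$w_i(G_i)\ge w_i(X)/8 .$$

Whenever $G_i$ changes, all later rounds restart. One run of a round changes its set $O(\log E)$ times. There are thus $(O(\log E))^g=E^{o(1)}$ runs, which gives the time bound.

At a fixed time, consider the potential
$$P_i=\sum_{v\in X}\varphi_i(\ell_i(v))+\sum_{v\in Z\setminus X}\psi(\ell_i(v)).$$
In round $i$, the term of $v\in X$ changes by $w_i(v)(\mathbf 1[v\in G_i]-1/8)$. The term of $v\in G_i\setminus X$ grows by at least $w_i(v)$, because $\psi$ is concave. Hence $P_{i+1}-P_i\ge w_i(G_i)-w_i(X)/8\ge0$.

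A Chernoff bound gives $\varphi_0(0)\ge1-e^{-g/64}$. Therefore
$$\sum_{v\in Z}\psi(\ell_g(v))=P_g\ge P_0\ge|X|-\delta|Z|.$$
The targets in $I(R)$ contribute at most $|Z\cap I(R)|$ to this sum. The $g$ lists have at most $2kg=32ck$ entries in total, so Lemma 3 completes the proof. ∎

### 6.2 The Core

The *churn* of a changing target set is the sum of $\deg(v)$ over all insertions and deletions of targets $v$ during the epoch.

**Lemma 5.** *There is $\Phi=2^{O(\sqrt{\log E})}$ for which the following can be maintained in $O^*(E^{1+\varepsilon})$ time per epoch: target sets $Y^\theta$ for the powers of two $1\le\theta\le2E$, an index $\theta^*$, and a strategy. They satisfy:*

1. *each $Y^\theta$ has churn $O^*(E^{1+\varepsilon})$;*
2. *$|Y^\theta\setminus I(R)|\le\Phi\cdot\mathsf{OPT}(R)$;*
3. *the strategy earns $\Omega(\varepsilon)\cdot|I(S)\setminus(Y^{\theta^*}\cup I(R))|$.*

*Proof.* For $i=0,\dots,1/\varepsilon$, class $i$ consists of the targets with $E^{i\varepsilon}\le\deg(v)<E^{(i+1)\varepsilon}$. Fix $\theta$ and a class $V$. At most $n=E^{1-i\varepsilon}$ targets ever belong to $V$, and each enters and leaves at most once.

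Put $F=2^{\lceil\sqrt{\log E}\rceil}$, $M=12kF$ and $\theta_j=\theta F^j$. Let $L\ge0$ be least with $k\theta_{L+1}\ge n$, so $L=O(\sqrt{\log E})$.

**Levels.** Level $j=L,\dots,0$ receives a set $V_j$, starting from $V_L=V$. It maintains a set $D_j$ and passes on $V_{j-1}=V_j\setminus D_j$. The core $Y^\theta$ is the union of the sets $V\setminus V_{-1}$ over all classes.

Level $j$ works in *sessions*. It starts a new session when a higher level starts one or changes its set $D$. It also starts one after $k\theta_j$ membership changes of $V$.

A *chunk* is a set of $\theta_j$ targets influenced by one user, its *owner*. A session builds two sequences, each of at most $M$ pairwise disjoint chunks.

- *Old chunks* are chosen from $V_j$ at the start. We repeatedly take, among targets outside earlier old chunks, the chunk whose present edges keep it influenced longest. It is *live* for that long.
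- *New chunks* use the edges that arrive into $V_j$ during the session. One is formed whenever such edges from one user reach $\theta_j$ targets outside earlier new chunks. It stays live.

The live chunks of each sequence form a prefix. If there are $r$ of them, the first $k\lfloor r/k\rfloor$ are included in $D_j$. Thus $D_j$ changes at most $24F$ times per session.

Each $D_j$ is influenced by at most $24F\cdot k$ owners, and any $k$ of them gain at most $\mathsf{OPT}(R)$. Summing over levels and classes proves part 2.

**Crowded levels.** A level is *crowded* if one of its sequences has $M$ live chunks. Suppose level $j$ is not crowded. Every target of $V_{j-1}$ that is influenced by $k$ given users is then of one of three kinds.

- It joined $V$ during the session. There are at most $k\theta_j$ of these.
- It lies in a live chunk not included in $D_j$. There are at most $2k\theta_j$ of these.
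- It has been in $V_j$ throughout the session and lies in no live chunk. Each user reaches at most $\theta_j-1$ of these by old edges and at most $\theta_j-1$ by new edges, since otherwise one more chunk would be live.

So any $k$ users influence at most $5k\theta_j$ targets of $V_{j-1}$.

Now let $j$ be the highest crowded level. The rival influences at most $5kF\theta_j$ targets of $V_j$. This follows from the bound just proved if $j<L$, and from the choice of $L$ otherwise. At most $k\theta_j$ chunk members have left $V_j$. The rival therefore misses at least half of the $M\theta_j$ targets in the $M$ live chunks. The owners of $k$ distinct random chunks among them earn at least $k\theta_j/2\ge k\theta/2$.

Let $\theta^*$ be the least $\theta$ for which no level of any class is crowded. It exists because there are no chunks when $\theta>E$.

If $\theta^*>1$, then $S$ influences at most $5k\theta^*(1+1/\varepsilon)$ targets outside the core. The highest crowded level of some class for $\theta^*/2$ earns at least $k\theta^*/4$.

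If $\theta^*=1$, the third kind is empty at level $0$. At most $3k(1+1/\varepsilon)$ active targets then lie outside the core. Each influences itself, so we apply Lemma 3 to the list of these targets with $c=1$. This proves part 3.

**Cost.** The number $s_j$ of sessions of level $j$ satisfies
$$s_L\le1+\frac{2n}{k\theta_L},\qquad s_j\le(24F+1)s_{j+1}+\frac{2n}{k\theta_j}.$$
Hence $s_j\le(26F)^{L-j}\big(1+2n/(k\theta_L)\big)$. A session places at most $2\min\{n,M\theta_j\}$ targets in chunks, and $k\theta_L<n$ when $L>0$. All sessions together thus make $O^*(n)$ placements, and each $V_j$ undergoes $O^*(n)$ changes. Every target that changes has degree $O(E^{(i+1)\varepsilon})$, which proves part 1.

At each level, every user stores its targets in $V_j$ in a search tree ordered by latest timestamp. A heap orders the users by their $\theta_j$-th most recent entry. Old chunks are extracted through this heap by temporarily removing their targets. Adding or removing a target $v$ costs $\tilde O(\deg(v))$. Each arriving edge costs $\tilde O(1)$ amortized per level, including the work on new chunks. The time bound follows. ∎

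### 6.3 Covering the Core

The next lemma is the algorithmic counterpart of Lemma 1. If a rival influences nearly all of a weighted set, then its old edges or its new edges reach about half of the weight. We can therefore halve the weight while cutting time into only two pieces, which keeps the total work almost unchanged.

**Lemma 6.** *Let $Y$ be one of the sets $Y^\theta$, and let $z\ge0$ be an integer. In $E^{1+O(\varepsilon)}$ time per epoch we can maintain a structure that at each time is in one of two states.*

- *It is stuck, and every rival misses more than $z$ targets of $Y$.*
- *It provides a strategy that earns*
$$\Omega\Big(\frac{\varepsilon}{\log^2(1/\varepsilon)}\Big)\cdot\Big(|Y\cap I(S)\setminus I(R)|-\frac z{4\Phi}\Big).$$

*Proof.* The *mass* $m(v)$ is $\deg(v)$ rounded up to a power of two. A change of mass is treated as a deletion and an insertion, and a reinserted target counts as a fresh item. The mass of $Y$ is always at most $2E$. The total inserted mass is $\Delta=O^*(E^{1+\varepsilon})$. Put
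$$c=\Big\lceil\frac{\varepsilon\log E}{\log(1/\varepsilon)}\Big\rceil,\qquad W_j=2E\,(1/2+3\varepsilon)^j .$$
Let $h$ be least with $W_h<\varepsilon^c$. Then $h=O(\log E)$ and $\varepsilon^{-c}\le E^\varepsilon/\varepsilon$.

**Levels.** Level $j=0,\dots,h-1$ receives a set $Y_j$ of items with loads $\ell_j(v)<c$ and weights $w_j(v)=m(v)\varepsilon^{\ell_j(v)}$. We start from $Y_0=Y$ with all loads zero, and maintain the invariant $w_j(Y_j)\le W_j$.

At the start of a session, the level sets aside the set $H_j$ of the $z/\varepsilon$ heaviest items, or all items if there are fewer. Let $Q$ consist of the remaining items and an edgeless dummy that brings their total weight to $W_j$. The level starts
$$\mathrm{TC}\big(Q,\,w_j,\,(1-\varepsilon)W_j/2,\,k,\,\varepsilon\big).$$
It donates the dummy to the new side, and later donates every item of $Q$ that is deleted from $Y$.

The level uses the old cover while that is valid, and the new cover afterwards. If neither is valid, the structure is *stuck* and deeper levels are switched off. Otherwise the items of the cover in use gain one unit of load. The set $Y_{j+1}$ consists of the items of $Y_j\setminus H_j$ whose load is still below $c$.

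Level $j$ starts a new session whenever level $j-1$ begins using a cover. It also starts one when the mass inserted during its current session exceeds $\varepsilon W_j$.

**Invariant.** A cover weighs at least $(1-\varepsilon)^2W_j/2\ge(1/2-\varepsilon)W_j$. The items of $Q$ outside it thus weigh at most $(1/2+\varepsilon)W_j$. Those inside weigh at most $\varepsilon W_j$ after their loads increase. Items inserted during the session add at most $\varepsilon W_j$. Hence $w_{j+1}(Y_{j+1})\le W_{j+1}$.

Any item of $Y_h$ would weigh more than $W_h$. So when the structure is not stuck, every item of $Y$ either reaches load $c$ or lies in some $H_j$.

**The stuck state.** Apply Lemma 2 to both sides of the level that has no valid cover. The items of $Q$ that are still in $Y$ and are missed by $R$ weigh more than $\varepsilon W_j$. For $z=0$, this shows that there is at least one. For $z\ge1$, each weighs at most $\varepsilon W_j/z$ by the choice of $H_j$, so there are more than $z$.

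**The strategy.** The lists in use have at most $h\lceil k\ln(1/\varepsilon)\rceil\le\alpha ck$ entries, where $\alpha=O(\log^2(1/\varepsilon)/\varepsilon)$. By Lemma 3, sampling from them earns at least $1/(2\alpha)$ for each item of load $c$ outside $I(R)$.

For the other items, divide the levels into at most $1/\varepsilon$ *bands* of at most $\lceil\varepsilon h\rceil$ consecutive levels. Whenever the last level of a band starts a session, restart Lemma 4 for that band with $\delta=\varepsilon/(4\Phi h)$. Its set $Z$ consists of the undeleted items in the band's sets $H_j$.

When the structure is not stuck, these sets $Z$ contain all set-aside items of $Y$ and have total size at most $hz/\varepsilon$. Their additive errors sum to at most $z/(4\Phi)$. Suppose $x$ set-aside items lie in $I(S)\setminus I(R)$. The strategy of a uniformly random band then earns at least $\frac{\varepsilon}{64}\big(x-z/(4\Phi)\big)$. An equal mixture of the two strategies gives the claimed bound.

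**Cost.** A session uses at most two covers. The session counts therefore satisfy
$$s_0\le1+\frac{\Delta}{\varepsilon W_0},\qquad s_{j+1}\le2s_j+\frac{\Delta}{\varepsilon W_{j+1}} .$$
It follows that
$$s_jW_j\le(1+6\varepsilon)^j\big(2E+(j+1)\Delta/\varepsilon\big)=E^{1+O(\varepsilon)}.$$

At the start of a session, $Y_j$ has mass at most $W_j\varepsilon^{-c}$. For $j\ge1$ it is computed from the stored items and insertions of level $j-1$, which number $O(W_j\varepsilon^{-c})$. The session thus costs $\tilde O(W_j\varepsilon^{-c})$, plus $\tilde O(1)$ for each arriving edge or change of $Y$.

If $j$ is the last level of a band, the band's set $Z$ starts with mass at most $h\,2^{\lceil\varepsilon h\rceil}W_j\varepsilon^{-c}=W_jE^{O(\varepsilon)}$. Lemma 4 costs $O^*$ of this amount, plus $O^*(1)$ per arriving edge. Summing over all sessions gives $E^{1+O(\varepsilon)}$. ∎

### 6.4 Theoretical Analysis

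**Theorem 3.** *There is an absolute constant $\rho_0>0$ with the following property. For every fixed $\rho\in(0,\rho_0]$ and all $k,d\le N$, CSIM has a $\rho$-approximate algorithm with amortized update time*
$$d\cdot N^{O(\rho\log^2(1/\rho))}$$
*and query time $\tilde O(k)$. Updates are deterministic, and queries do not read the rival set.*

*Proof.* Maintain the structure of Lemma 5. Also maintain that of Lemma 6 for every $Y^\theta$ and every $z\in\{0,1,2,4,\dots\}$ up to $2E$.

On a query, let $Y=Y^{\theta^*}$ and take the least $z$ whose structure is not stuck. It exists because $|Y|\le E$. Sample from its strategy or from that of Lemma 5, with equal probability.

If $z\ge1$, the structure for the preceding value is stuck. So in all cases
$$z\le2|Y\setminus I(R)|\le2\Phi\cdot\mathsf{OPT}(R).$$
Let $S$ be an optimal answer. Split its gain as $\mathsf{OPT}(R)=x_{\rm in}+x_{\rm out}$, according to membership in $Y$. The expected gain of our answer is
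$$\Omega\Big(\frac{\varepsilon}{\log^2(1/\varepsilon)}\Big)\Big(x_{\rm out}+\max\{0,\;x_{\rm in}-\mathsf{OPT}(R)/2\}\Big)=\Omega\Big(\frac{\varepsilon}{\log^2(1/\varepsilon)}\Big)\,\mathsf{OPT}(R).$$
Choose $\varepsilon=\Theta(\rho\log^2(1/\rho))$. An epoch of $N$ actions costs $E^{1+O(\varepsilon)}$, and $E=2Nd\le2N^2$. ∎

## 7 Conclusion

We showed that, under SETH, the real-time guarantees of SIM do not survive the addition of one dependent query. At constant depth and small fixed ratio $\rho$, the optimal exponent of the follower's amortized time lies between $\rho/(1-\rho)$ and $O(\rho\log^2(1/\rho))$. The linear dependence on depth is also necessary over a polynomial range of depths. With one seed per campaign, the factor $1/2$ that appears in SIC is exactly the threshold up to which a leader can be served together with a follower in polylogarithmic time.

We have not closed the factor $\log^2(1/\rho)$ between the two exponents. The leader's threshold for $k>1$ also remains open.

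## References

[1] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017. arXiv:1706.06407.

[2] S. Bharathi, D. Kempe, M. Salek. Competitive influence maximization in social networks. WINE 2007.

[3] T. Carnes, C. Nagarajan, S. Wild, A. van Zuylen. Maximizing influence in a competitive social network: a follower's perspective. ICEC 2007.

[4] X. Chen, B. Peng. On the complexity of dynamic submodular maximization. STOC 2022.

[5] K. Clarkson. Algorithms for polytope covering and approximation. WADS 1993.

[6] A. Epasto, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Submodular optimization over sliding windows. WWW 2017.

[7] Y. Freund. Boosting a weak learning algorithm by majority. Information and Computation, 1995.

[8] S. Lattanzi, S. Mitrović, A. Norouzi-Fard, J. Tarnawski, M. Zadimoghaddam. Fully dynamic algorithm for constrained submodular optimization. NeurIPS 2020.

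[9] Y. Lin, J. C. S. Lui. Analyzing competitive influence maximization problems with partial information: an approximation algorithmic framework. Performance Evaluation, 2015.

[10] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 1978.

[11] N. Nisan. The communication complexity of threshold gates. In Combinatorics, Paul Erdős is Eighty, 1993.

[12] B. Peng. Dynamic influence maximization. NeurIPS 2021.

[13] B. Peng, A. Rubinstein. Fully-dynamic-to-incremental reductions with known deletion order (e.g. sliding window). SOSA 2023.

[14] R. Schapire. Drifting games. Machine Learning, 2001.

[15] Y. Wang, Q. Fan, Y. Li, K.-L. Tan. Real-time influence maximization on dynamic social streams. PVLDB 2017. arXiv:1702.01586.

[16] J. Zhao, S. Shang, P. Wang, J. C. S. Lui, X. Zhang. Tracking influential nodes in time-decaying dynamic interaction networks. ICDE 2019.
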